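# The Minimum Tree Size in the Abstract Model for Branching Is PSPACE-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the abstract model for branching of Le Bodic and Nemhauser, every variable improves the dual bound by known, fixed amounts. The General Variable Branching problem (GVB) asks for a smallest tree that closes a given gap when each variable may be used a limited number of times per path. Le Bodic and Nemhauser proved that GVB is weakly #P-hard and asked whether it can be approximated. We show that, for every $\varepsilon>0$, approximating the minimum tree size within a factor $2^{s^{1-\varepsilon}}$ is PSPACE-hard, where $s$ is the length of the input. We also show that exact hardness does not require large gains: GVB is PSPACE-complete when all multiplicities are one and the gains and the gap are written in unary. Unless P = NP, this restricted problem has no fully polynomial-time approximation scheme.

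## 1 Introduction

Branch & Bound (B&B) solves a Mixed Integer Program by splitting it into subproblems until the dual bound of each one meets the primal bound. The number of subproblems depends heavily on the variables chosen for branching. To study this choice, Le Bodic and Nemhauser [9] represent a variable by the two bound improvements, or *gains*, that it produces, and suppose that these never change. The richest problem in their model is General Variable Branching (GVB), in which each variable also has a multiplicity. The model has since been extended to cutting planes [4, 6, 7].

The hardness theorem of [9] states that GVB is weakly #P-hard, and the existence of an approximation algorithm is left open there. Anderson, Le Bodic and Morgan [1] gave a Karp reduction from $K$th Largest Subset to the complement of GVB, and used [5] to deduce PP-hardness under Turing reductions. Both reductions need exponentially large gains. In both, the leaves of an optimal tree lie on two known consecutive levels, so its size is known in advance up to a factor of about two. Gläser and Pfetsch [3] proved exponential inapproximability for the smallest B&B tree of a general binary program. This does not carry over to GVB, where branching on one variable never changes the gains of another.

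We strengthen the hardness theorem of [9] in three ways.

- The minimum tree size is PSPACE-hard to approximate within $2^{s^{1-\varepsilon}}$ on inputs of length $s$ (Theorem 3). This is our main result. It uses multiplicities written in binary, which is the encoding under which GVB generalizes the unlimited-use problem of [9].
- GVB is PSPACE-complete with unit multiplicities and with the gains and the gap in unary (Theorem 11).
- If the bound on the tree size is in unary as well, GVB is NP-complete. This excludes a fully polynomial-time approximation scheme (FPTAS) for unit multiplicities, unless P = NP (Theorem 13).

Section 2 recalls the model and gives two tools. Sections 3, 4 and 5 prove the three results, and Section 6 lists open questions. The hardness proofs for two auxiliary problems are in the appendix.

## 2 Abstract Branch & Bound model

**Definition 1.** A *variable* $i$ is a pair of gains $0<l_i\le r_i$. A *B&B tree* is a finite binary tree in which every inner node has two children and branches on a variable. Given a gap $x$, the *remaining gap* at the root is $x$. If a node with remaining gap $y$ branches on $i$, its left and right children have remaining gaps $y-l_i$ and $y-r_i$. The tree *closes* $x$ if no leaf has a positive remaining gap. It *respects* a vector $m$ if each variable $i$ occurs at most $m_i$ times on every path from the root.

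**Problem** (General Variable Branching)
**Input:** $n$ variables with integer gains, multiplicities $m\in\mathbb Z_{>0}^n$, and positive integers $G$ and $k$.
**Question:** Does some B&B tree with at most $k$ nodes close $G$ and respect $m$?

For a real $x$ and $m\in\mathbb Z_{\ge0}^n$, let $L(x,m)$ be the minimum number of leaves of a tree that closes $x$ and respects $m$, or $\infty$ if there is none. The function $L$ is nondecreasing in $x$ and nonincreasing in $m$. The minimum tree size is $t=2L(G,m)-1$. An algorithm *approximates GVB within* $\rho$ if it returns a number in $[t,\rho t]$. We may use rational gains, since scaling the gains and the gap by a common factor does not change $L$.

We call $m_il_i$ the *mass* of variable $i$. To *delete* a variable is to set its multiplicity to zero.

**Proposition 1.** *If $m'$ is obtained from $m$ by deleting variables of total mass at most $w$, then $L(x,m)\ge L(x-w,m')$.*

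*Proof.* Take a tree that closes $x$ and respects $m$. As long as some node branches on a deleted variable, replace the subtree at that node by its left subtree. No leaf is added, and the path to a surviving leaf loses only left gains of deleted variables, which total at most $w$. ∎

The second tool is the standard power-sum construction of integers with no short linear relation.

**Proposition 2.** *For every $J$, one can compute in time $J^{O(1)}$ positive integers $\psi(1)<\dots<\psi(J)\le (2J)^{O(1)}$ such that $\sum_jc_j\psi(j)\ne0$ for every nonzero $c\in\mathbb Z^J$ with $\|c\|_1\le16$.*

*Proof.* Let $K=16J^{15}+1$ and $\psi(j)=\sum_{e=0}^{15}(jK)^e$. Then $\sum_jc_j\psi(j)=\sum_eK^es_e$, where $s_e=\sum_jc_jj^e$ and $|s_e|<K$. If this sum vanishes, successive reduction modulo $K$ gives $s_0=\dots=s_{15}=0$. Since $c$ has at most 16 nonzero entries, the Vandermonde determinant forces $c=0$. ∎

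Throughout, $F$ is a closed quantified Boolean formula in prenex form, with variables $X_1,\dots,X_q$ quantified in this order and matrix $C_1\wedge\dots\wedge C_p$, where the $C_i$ are clauses and $p,q\ge1$. Deciding whether $F$ is true is PSPACE-complete [14].

## 3 Approximating the General Variable Branching problem

**Theorem 3.** *Fix $0<\varepsilon<1$, and let $s$ be the binary encoding length of the gains, multiplicities and gap. It is PSPACE-hard, under polynomial-time many-one reductions, to distinguish instances of GVB with $t\le k$ from instances with*
$$t>2^{s^{1-\varepsilon}}k.$$
*This holds even for feasible instances in which $t$ has polynomially many bits. Hence no polynomial-time algorithm approximates GVB within $2^{s^{1-\varepsilon}}$, unless P = PSPACE.*

### 3.1 Motivation

Let $N$ be very large. A variable with left gain $N^{-\alpha}$ creates $N^\alpha$ right subtrees for each unit of gap that it closes on the leftmost path. If each of these has about $N^b$ leaves, the total is about $N^{\alpha+b}$. We choose the exponents so that every unintended choice raises the total exponent by at least one. This costs a factor $N$, whereas the input length grows only with $\log N$.

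The truth assignment is stored in the set of variables that a path has used up. This resembles the role of hypotheses in Statman's proof that intuitionistic propositional logic is PSPACE-hard [13].

### 3.2 The construction

**States.** Form a layered digraph from $F$. Layer $0$ has a single state $o$. For $1\le j\le q$, the states of layer $j$ are the two literals of $X_j$. The states of layer $q+1$ are the clauses. Each state has an arc to every state of the next layer. For $0\le j<q$, let $\kappa_j=1$ if $X_{j+1}$ is existential and $\kappa_j=2$ if it is universal. Let $\kappa_q=p$.

A *position* is a path $\pi$ starting at $o$. A position ending at a clause is *true* if the clause contains a literal on $\pi$. A position ending in layer $j\le q$ is *true* if at least $\kappa_j$ of its extensions by one arc are true. Other positions are *false*. Thus $F$ is true if and only if the position $(o)$ is true.

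For each literal $z$, introduce a *mark* $z^*$. We say that $z^*$ is *free* at the state $z$ and at every clause containing $\bar z$. A position ending at a clause is true exactly when some mark free at that clause belongs to a literal that is not on the position.

**Levels and classes.** Number the states and marks from $1$ to $J$, so that $o$ receives $J$ and states in earlier layers receive larger numbers than states in later layers. Apply Proposition 2 and put $\Psi=\psi(o)$. Define
$$a(u)=3\Psi+\psi(u),\qquad \alpha(uv)=a(u)-a(v),\qquad \alpha(z^*)=\psi(z^*)$$
for states $u$, arcs $uv$ and marks $z^*$. We call $\alpha(i)$ the *class* of $i$. Arcs and marks have classes in $[1,\Psi)$. Let $A=a(o)=4\Psi$, and define the set of *levels*
$$D=\{a(u): u\text{ a state}\}\ \cup\ \{a(u)-\alpha(z^*): z^*\text{ free at }u\}.$$

**Proposition 4.** *Every level is at most $A$, and the sum of any two levels exceeds $A$. If $u$ is a state, $i$ is an arc or a mark, and $a(u)-\alpha(i)\in D$, then $i$ is an arc leaving $u$ or a mark free at $u$.*

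*Proof.* The first statement follows from $D\subseteq(2\Psi,4\Psi]$. For the second, suppose that $a(u)-\alpha(i)$ equals $a(u')$, or $a(u')-\alpha(y^*)$ with $y^*$ free at $u'$. By Proposition 2, each $\psi(j)$ has the same coefficient on both sides. If $i=vw$, the term $-\psi(v)$ in $\psi(u)-\psi(v)+\psi(w)$ must cancel, so $v=u$. If $i=z^*$, then $u'=u$ and $y^*=z^*$. ∎

**Variables.** There is one variable for each arc and one for each mark. For each $d\in D$ there is also a *filler* of class $d$. Let $n$ be the total number of variables, and set
$$\mu_0=2n,\qquad \mu_{j+1}=\kappa_j\mu_j+n\quad(0\le j\le q),\qquad \mu=\mu_{q+1},\qquad B=(n+3)\mu.$$
Let $g(u)=a(u)B+\kappa_j\mu_j$ if $u$ lies in layer $j\le q$, and $g(u)=a(u)B$ if $u$ is a clause. The gap is $G=g(o)$. All these numbers have polynomially many bits.

Let $N\ge2$ be an integer, to be chosen in Section 3.5. A variable of class $\alpha$ has left gain $N^{-\alpha}$. Its multiplicity is $N^\alpha$ times the mass in the following table.

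| Variable | Mass | Right gain |
|---|---|---|
| arc $uv$ leaving layer $j$ | $\mu_j$ | $g(u)-g(v)-\mu$ |
| mark $z^*$ | $\mu$ | $\alpha(z^*)B+2\mu$ |
| filler $d$ | $G$ | $dB$ |

Denote the multiplicity vector by $m$. Since $\kappa_j\mu_j\le\mu$, every variable satisfies
$$|r_i-\alpha(i)B|\le2\mu. \tag{1}$$
In particular, $r_i\ge1\ge l_i$.

### 3.3 True formulas

**Proposition 5.** *If $F$ is true, then $L(G,m)\le G^{q+3}N^A$.*

*Proof.* For $d\in D$, let $T_d$ be the tree that branches $dBN^d$ times on filler $d$ along its leftmost path, and nowhere else. It closes $dB$, respects $m$, and has $dBN^d+1\le GN^d$ leaves.

To *exhaust* a variable $i$ is to branch on it $m_i$ times in succession along the leftmost path. This lowers the remaining gap on that path by the mass of $i$.

For each true position $\pi$, ending at a state $u$ of layer $j$, we construct a tree $T_\pi$ by backward induction on $j$. It closes $g(u)+\mu$ if $u\ne o$, and $g(o)$ if $u=o$.

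1. If $u$ is a literal, exhaust $u^*$. If $u$ is a clause, exhaust a mark free at $u$ whose literal is not on $\pi$. Call this mark $z^*$, and let $d=a(u)-\alpha(z^*)\in D$. Every right child has remaining gap at most $g(u)+\mu-\alpha(z^*)B-2\mu\le dB$. Attach $T_d$ to each. The leftmost path now has remaining gap $g(u)$.
2. If $u$ is not a clause, exhaust $\kappa_j$ arcs $uv$ for which $\pi v$ is true. A right child created by $uv$ has remaining gap at most $g(v)+\mu$. Attach $T_{\pi v}$ to it.
3. The leftmost path now has remaining gap $a(u)B$. Attach $T_{a(u)}$.

A path in $T_{(o)}$ traverses the parts built for the successive prefixes of one position, and then one tree $T_d$. Those parts exhaust distinct marks and distinct arcs. Hence $T_{(o)}$ respects $m$.

We claim that $T_\pi$ has at most $G^{q+3-j}N^{a(u)}$ leaves. By induction, each tree attached to a right child of an exhausted variable of class $\alpha$ has at most $G^{q+2-j}N^{a(u)-\alpha}$ leaves. There are $N^\alpha$ such children per unit of mass, and Steps 1 and 2 exhaust a mass of at most $2\mu$. Including Step 3, there are at most $(2\mu+1)G^{q+2-j}N^{a(u)}$ leaves. The claim follows from $2\mu+1\le G$. ∎

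### 3.4 False formulas

An arbitrary tree may interleave the variables and use only part of each mass. The next proposition covers all such trees.

**Proposition 6.** *Let $m'\le m$ and $x\ge n$, and suppose that $L(x,m')<\infty$. Then some variable $i$ with $m'_i>0$ satisfies*
$$L(x,m')\ge N^{\alpha(i)}\,L(x-n-r_i,\,m').$$

*Proof.* In an optimal tree, the gains on the leftmost path total at least $n$, so some variable contributes at least $1$. Take the shortest initial segment of this path on which some variable $i$ occurs $N^{\alpha(i)}$ times. Each variable contributes at most $1$ to this segment, so the remaining gap on it is at least $x-n$. The $N^{\alpha(i)}$ right subtrees created by $i$ are disjoint. Each of them closes $x-n-r_i$ and respects $m'$. ∎

In the next two proofs we may assume that the values of $L$ are finite, as the bounds are otherwise trivial.

**Proposition 7.** *If $b\in\{1,\dots,A\}\setminus D$, then $L(bB-2\mu,m)\ge N^{b+1}$.*

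*Proof.* Delete all arcs and marks, whose total mass is at most $n\mu$, to obtain $m'$. We have $bB-(n+2)\mu\ge(b-1)B+2n$. By Propositions 1 and 6, there is a filler $d$ with
$$L(bB-2\mu,m)\ge N^d\,L\big((b-1-d)B+n,\,m'\big).$$
If $d>b$, we are done. Otherwise $d\le b-1$, because $b\notin D$. Proposition 6 then applies again and gives the lower bound $N^{d+d'}$ for some $d'\in D$. By Proposition 4, $d+d'\ge A+1\ge b+1$. ∎

For a position $\pi$, let $m^\pi$ be obtained from $m$ by deleting the marks of the literals on $\pi$ and the arcs that extend $\pi$ to a true position.

**Proposition 8.** *If $\pi$ is a false position ending at $u$, then*
$$L\big(a(u)B+2n,\,m^\pi\big)\ge N^{a(u)+1}.$$
*In particular, if $F$ is false, then $L(G,m)\ge N^{A+1}$.*

*Proof.* We use backward induction on the layer $j$ of $u$. Let $i$ be the variable given by Proposition 6, and put
$$b=a(u)-\alpha(i),\qquad y=a(u)B+n-r_i.$$
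It suffices to prove $L(y,m^\pi)\ge N^{b+1}$.

*Case $b<0$.* Every tree has at least one leaf.

*Case $b=0$.* Arcs and marks have classes below $\Psi$, so $i$ is the filler $a(u)$. Then $y=n$, and Proposition 6 gives $L(y,m^\pi)\ge N$.

*Case $b>0$ and $b\notin D$.* By (1), $y\ge bB-2\mu$, and Proposition 7 applies.

*Case $b\in D$.* Since $b+\alpha(i)\le A$, Proposition 4 shows that $i$ is not a filler. It is therefore a mark free at $u$ or an arc leaving $u$. Every mark free at $u$ is deleted in $m^\pi$: this holds by definition if $u$ is a literal, and because $\pi$ is false if $u$ is a clause. So $i$ is an arc $uv$. In particular, this case cannot occur when $j=q+1$, which starts the induction.

As $uv$ was not deleted, the position $\pi v$ is false. Moreover,
$$y=g(v)+\mu-\kappa_j\mu_j+n=g(v)+\mu-\mu_{j+1}+2n.$$
If $v$ is a clause, then $y=a(v)B+2n$ and $m^\pi\le m^{\pi v}$. If $v$ is a literal, delete from $m^\pi$ the mark $v^*$ and the arcs that extend $\pi v$ to a true position. The resulting vector is at most $m^{\pi v}$, and the deleted mass is at most
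$$\mu+(\kappa_{j+1}-1)\mu_{j+1}=y-\big(a(v)B+2n\big).$$
In both situations, Proposition 1 and the induction hypothesis give
$$L(y,m^\pi)\ge L\big(a(v)B+2n,\,m^{\pi v}\big)\ge N^{a(v)+1}=N^{b+1}.$$

Finally, if $F$ is false, then $m^{(o)}$ is obtained by deleting a mass of at most $(\kappa_0-1)\mu_0=G-(AB+2n)$. Proposition 1 gives the last statement. ∎

### 3.5 Proof of Theorem 3

Take $N=2^\nu$, and multiply the gains and the gap by $N^A$. The gains, multiplicities and gap are now positive integers of size at most $GN^A$, where $G$ still denotes the unscaled gap. The numbers $n$, $A$ and $G$ do not depend on $\nu$. We can therefore compute an integer $P$, polynomially bounded in the length of $F$, such that for all $\nu\ge1$,
$$s\le P\nu\qquad\text{and}\qquad 2G^{q+3}\le2^P.$$
Choose $\nu=(3P)^{\lceil1/\varepsilon\rceil}$ and $k=2^PN^A$. The reduction takes polynomial time.

If $F$ is true, Proposition 5 gives $t\le k$. If $F$ is false, Proposition 8 gives $t\ge N^{A+1}=2^{\nu-P}k$, and
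$$s^{1-\varepsilon}\le P\nu^{1-\varepsilon}\le\nu/3<\nu-P.$$

Lastly, $G\le2AB$. Branching only on filler $A$, until the gap is closed, thus gives a tree of depth at most $GN^A$ with at most two right turns on each path. This tree respects $m$ and has at most $(GN^A+1)^2$ leaves. So every instance is feasible and $t$ has polynomially many bits. ∎

Since $n$ does not depend on $\nu$, a larger polynomial choice of $\nu$ also gives PSPACE-hardness of approximation within $2^{n^c}$, for every fixed $c$.

## 4 Unary gains and unit multiplicities

We now show that the exact problem stays PSPACE-hard when the gains, multiplicities and gap are all small. As in the reduction of [9], the data are carried by nearly balanced variables. Further variables test the remaining gap for membership in an arbitrary set.

### 4.1 The Midpoint problem

**Problem** (Midpoint)
**Input:** an integer $y_0$, a finite set $T$ of integer *targets*, and positive integer *steps* $\sigma_1,\dots,\sigma_\ell$, all in unary.
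**Question:** Is there a labelled binary tree with the following properties? The root has label $y_0$, and all leaf labels are in $T$. Each inner node, with label $y$, uses an index $i$ and has children labelled $y-\sigma_i$ and $y+\sigma_i$. No index is repeated on a path from the root.

We call such a tree a *solution*.

**Proposition 9.** *Midpoint is PSPACE-hard.*

*Proof.* See Appendix A.1. ∎

### 4.2 A piecewise linear potential

Given an instance of Midpoint, let $Q\ge2$ be the least power of two exceeding both $\sum_i\sigma_i$ and the diameter of $T\cup\{y_0\}$. After a translation, $T\cup\{y_0\}\subseteq[Q,2Q)$. In this section, let $\Delta=4Q$ and $B=Q\Delta=2^\beta$. Every label reachable from $y_0$ without repeating an index lies in $(0,\Delta)$.

Define
$$\Phi(aB+y)=2^a(1+y/B)\qquad(a\in\mathbb Z,\ 0\le y\le B).$$
Up to scaling, $\Phi$ is the inverse of Mitchell's approximate logarithm [10]. It is convex and strictly increasing, with $\Phi(0)=1$ and $\Phi(x+B)=2\Phi(x)$.

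Let $Y=T\cup\{\Delta,2\Delta,\dots,B-\Delta\}$. For $y\in Y$, define $r_y$ by $\Phi(y-r_y)=y/B$. Writing $y=2^c+y'$ with $0\le y'<2^c$, we obtain
$$y-r_y=(c-\beta)B+2^{\beta-c}y'.$$
This implies that
$$\Delta\ \text{ divides }\ y-r_y,\qquad\text{and}\qquad r_y\ge B+\min(y,\Delta). \tag{2}$$
Indeed, if $y\in T$ then $2^{\beta-c}=\Delta$, and otherwise $\Delta$ divides $y'$. For the inequality, if $y\le B/2$ then $y-r_y\le-B$, and otherwise $r_y=2B-y\ge B+\Delta$.

Let $h=\ell+\beta$ and $G=hB+y_0$. The variables, all of multiplicity one, are:

- a *step variable* $(B-\sigma_i,B+\sigma_i)$ for each $i$;
- $h$ copies of the *halving variable* $(B,B)$;
- $h$ copies of the *peeling variable* $(y,r_y)$ for each $y\in Y$.

**Proposition 10.** *Each of these variables $(l,r)$ satisfies, for all $x$,*
$$\Phi(x-l)+\Phi(x-r)\ge\Phi(x). \tag{3}$$
*For the peeling variable $(y,r_y)$, equality holds if $x\bmod B=y$. If $0<x\bmod B<\Delta$, it holds only in that case.*

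*Proof.* For step and halving variables, convexity shows that the left side is at least $2\Phi(x-B)=\Phi(x)$.

For a peeling variable, let $E(x)=\Phi(x-y)+\Phi(x-r_y)-\Phi(x)$. Since $E(x+B)=2E(x)$, it suffices to consider $x\in[0,B]$. We have $E(y)=0$. On $[y,B]$, the difference $\Phi(x)-\Phi(x-y)$ is constant, so $E$ is strictly increasing.

On $(0,y)$, the slope of $\Phi(x)$ is $1/B$, while $\Phi(x-y)$ and $\Phi(x-r_y)$ have slopes at most $1/(2B)$. So $E$ is nonincreasing there. If moreover $x<\Delta$, then $x-r_y<-B$ by (2). The slope of $\Phi(x-r_y)$ is then at most $1/(4B)$, and $E$ is strictly decreasing. Both statements follow. ∎

### 4.3 Complexity of GVB with unary gains

**Theorem 11.** *GVB is PSPACE-complete even if all multiplicities are one and the gains and the gap are written in unary.*

*Proof.* For membership, we test nondeterministically whether $L(x,m)\le\lambda$, where $\lambda\ge1$. Accept if $x\le0$. Otherwise guess an available variable and split $\lambda$ into two positive budgets for the children. Check the child with the smaller budget recursively, then continue with the other child in the same space. The recursion depth is at most $\log_2\lambda$, and NPSPACE = PSPACE [11].

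For hardness, use the instance of Section 4.2. Its gains, its gap and its number of variables are polynomially bounded. The number $\Phi(G)=2^\ell(B+y_0)$ is an integer, and we set $k=2\Phi(G)-1$.

Suppose first that a tree with at most $\Phi(G)$ leaves closes $G$ and respects the multiplicities. Evaluate $\Phi$ at the remaining gap of each node. By (3), the values at the leaves sum to at least $\Phi(G)$, and each of them is at most $1$. Hence every leaf has remaining gap $0$, and (3) is an equality at every inner node.

Until a path from the root has used a peeling variable, its remaining gap modulo $B$ is $y_0$ plus a signed sum of steps with distinct indices, and so lies in $(0,\Delta)$. Every path to a leaf must therefore use a peeling variable. By Proposition 10, the residue at the first such node belongs to $T$. Cut the tree at these nodes, label each node by its residue, and replace the subtree at each halving node by its left subtree. The result is a solution of Midpoint.

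For the converse, we first prove the following claim by induction on $a$.

*Let $x=aB+y$ with $a\ge0$ and $y\in Y\cup\{0\}$, and suppose that $\Phi(x)$ is an integer. Then $x$ is closed by a tree with $\Phi(x)$ leaves whose paths use at most $a$ halving variables, at most $a$ peeling variables, and no step variable.*

If $y=0$, take the complete halving tree of depth $a$. Otherwise branch on $(y,r_y)$. The left child has remaining gap $aB$, which we close with $2^a$ leaves. At the right child, $\Phi(x-r_y)=\Phi(x)-2^a$ is an integer in $[1,2^a)$. By (2), $x-r_y=a'B+y''$ with $0\le a'<a$ and $y''\in Y\cup\{0\}$. The induction hypothesis proves the claim.

Now take a solution of Midpoint and branch on the corresponding step variables. A node of depth $d$ and label $y$ has remaining gap $(h-d)B+y$. Siblings lie in the same linear piece of $\Phi$, so (3) is an equality at every inner node. At a leaf, $y\in T$ and $h-d\ge\beta$, so the claim applies. Attaching the trees that it provides, and using distinct copies of the variables along each path, gives a tree with exactly $\Phi(G)$ leaves. ∎

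## 5 Trees of polynomial size

The trees of Section 4 are exponentially large, so that reduction does not exclude an FPTAS. To obtain small trees, we use variables whose ratios, in the sense of [9], are all nearly equal. The underlying correspondence between branchings and probability distributions is due to Kullmann [8].

### 5.1 The Splitting problem

**Problem** (Splitting)
**Input:** a positive integer $R$ in unary, and fractions $\theta_1,\dots,\theta_n\in(0,1)$ with denominators at most $R$.
**Question:** Is there a labelled binary tree with the following properties? The root has label $R$, and all leaves have label $1$. Each inner node, with label $y$, uses an index $i$ and has children labelled $\theta_iy$ and $(1-\theta_i)y$. No index is repeated on a path from the root.

In a solution, each label equals the number of leaves below it, and is therefore an integer.

**Proposition 12.** *Splitting is NP-hard.*

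*Proof.* See Appendix A.2. ∎

### 5.2 Complexity of GVB with a unary size bound

**Theorem 13.** *GVB is NP-complete if all multiplicities are one and all numbers, including $k$, are written in unary. Consequently, unless P = NP, GVB has no FPTAS even for unit multiplicities and unary gains.*

*Proof.* The tree itself is a certificate of polynomial size.

Given an instance of Splitting with $R\ge2$, let $S=2R^3$. Variable $i$ has multiplicity one and gains
$$\lceil S\log_2(1/\theta_i)\rceil\quad\text{and}\quad\lceil S\log_2(1/(1-\theta_i))\rceil,$$
the smaller being its left gain. Set $G=\lceil S\log_2R\rceil$ and $k=2R-1$. These numbers are polynomially bounded. They can be computed exactly by comparing $S$-th powers of rationals with powers of two.

A solution of Splitting has $R$ leaves. On the path to each of them, the gains sum to an integer that is at least $S\log_2R$. So the solution is a tree of size $k$ that closes $G$.

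Conversely, take a tree with at most $R$ leaves that closes $G$ and respects the multiplicities. Label its root $R$ and propagate the labels by the rule of Splitting. The depth is less than $R$, so the label $y$ of a leaf satisfies $S\log_2(R/y)+R\ge S\log_2R$. Hence
$$y\le2^{R/S}\le1+\frac1{2R^2}.$$
Consider a node with label $y$ and with $\lambda$ leaves below it. Summing over these leaves gives $y\le\lambda+1/(2R)$. Summing over the other leaves gives $R-y\le R-\lambda+1/(2R)$. Thus $|y-\lambda|\le1/(2R)$.

The root label is an integer. If the label of a parent is an integer, the label $y$ of its child has denominator at most $R$, which forces $y=\lambda$. By induction, every label is the number of leaves below it. All leaves therefore have label $1$, and the tree is a solution of Splitting.

Finally, an FPTAS run with relative error $1/(2k)$ would decide in polynomial time whether $t\le k$. ∎

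## 6 Conclusions

Knowing all gains in advance does not make the size of the best B&B tree predictable: it is PSPACE-hard to approximate within an almost exponential factor. Exact optimization remains PSPACE-complete with small gains and unit multiplicities.

Two questions remain. Theorem 3 uses large multiplicities, and for unit multiplicities we have excluded only an FPTAS. Does that case admit a polynomial-time approximation scheme? More generally, with $M=\sum_im_i$, Theorem 3 excludes the factor $2^{(\log_2M)^{1-\varepsilon}}$. Can the factor $M^\varepsilon$ be achieved for every $\varepsilon>0$ on instances whose optimum has polynomially many bits?

## References

[1] D. Anderson, P. Le Bodic, K. Morgan. Further results on an abstract model for branching and its application to mixed-integer programming. *Math. Program.*, 2021. arXiv:1909.01472.

[2] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

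[3] M. Gläser, M. E. Pfetsch. On computing small variable disjunction branch-and-bound trees. *Math. Program.*, 145–173, 2024.

[4] B. Han, A. M. Kazachkov. The strength of root cuts in an extended abstract branch-and-cut model. arXiv:2610.31774, 2026.

[5] C. Haase, S. Kiefer. The complexity of the $K$th largest subset problem and related problems. *Inf. Process. Lett.* 116(2):111–115, 2016.

[6] H. Jiang. Sharp logarithmic thresholds for cut schedules in an abstract branch-and-cut model. arXiv:2607.06343, 2026.

[7] A. M. Kazachkov, P. Le Bodic, S. Sankaranarayanan. An abstract model for branch and cut. arXiv:2111.09907.

[8] O. Kullmann. Fundaments of branching heuristics. In *Handbook of Satisfiability*. IOS Press, 2009.

[9] P. Le Bodic, G. Nemhauser. An abstract model for branching and its application to mixed integer programming. *Math. Program.* 166:369–405, 2017. arXiv:1511.01818.

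[10] J. N. Mitchell. Computer multiplication and division using binary logarithms. *IRE Trans. Electron. Comput.* EC-11:512–517, 1962.

[11] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4:177–192, 1970.

[12] T. J. Schaefer. On the complexity of some two-person perfect-information games. *J. Comput. Syst. Sci.* 16:185–225, 1978.

[13] R. Statman. Intuitionistic propositional logic is polynomial-space complete. *Theor. Comput. Sci.* 9:67–72, 1979.

[14] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. *Proc. STOC*, 1–9, 1973.

## Appendix A Proofs

### A.1 Proof of Proposition 9

We turn $F$ into a game on a network, following the pattern of the reduction to Geography [12]. We then embed the network in the integers.

**The network.** Each *gate* $u$ carries a *token* $\tau(u)$ and has two *ports*, $u^+$ and $u^-$. There are gates $V_1,\dots,V_q$ and $K_1,\dots,K_p$, each with a token of its own. For each literal $z$, there is also a gate $W_z$ with token $\bar z$ and a gate $U_z$ with token $z$. *Links* lead from ports to gates as follows.

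- If $X_j$ is existential, both ports of $V_j$ link to both $W_{X_j}$ and $W_{\bar X_j}$. If $X_j$ is universal, $V_j^+$ links to $W_{X_j}$ and $V_j^-$ links to $W_{\bar X_j}$.
- For a literal $z$ of $X_j$, both ports of $W_z$ link to $V_{j+1}$, or to $K_1$ if $j=q$.
- The port $K_i^+$ links to $U_z$ for every $z\in C_i$. For $i<p$, the port $K_i^-$ links to $K_{i+1}$.

The network is acyclic. Its *exits* are $K_p^-$ and the ports of the gates $U_z$.

A *strategy* is a tree that starts at $V_1$, passes from each gate to both of its ports, follows one link from each port that is not an exit, and stops at exits. It *wins* if no token is repeated on a path. Interpret a visit to $W_z$ as setting $z$ to true. A token is repeated exactly when a path visits some $U_z$ with $z$ false. Hence a winning strategy exists if and only if $F$ is true.

**Embedding in a lattice.** Take a basis vector $e_u$ for each gate and a basis vector $f_\tau$ for each token. There are three kinds of *points*:

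- the gates $e_u$;
- the ports $e_u\pm f_{\tau(u)}$;
- a *mirror* $2P-e_v$ for each link from a port $P$ to a gate $v$.

These points are distinct. There is a step $f_\tau$ for each token and a step $e_v-P$ for each link. The start is $e_{V_1}$. The targets are the exits and the mirrors.

At a gate, the step of its token leads to its two ports. At a port $P$, the step of a link to $v$ leads to $e_v$ and to a mirror. Call these moves *intended*.

We claim that if $y$ and $z$ are points, $\sigma$ is a step and $y-z=2\sigma$, then using $\sigma$ at $(y+z)/2$ is an intended move.

First let $\sigma=f_\tau$. Then $y$ and $z$ have the same $e$-coordinates. Two distinct mirrors with the same $e$-coordinates differ by four times a token vector, and no mirror has the $e$-coordinates of a gate or a port. So $y$ and $z$ belong to $\{e_u,e_u\pm f_{\tau(u)}\}$ for some $u$. They must be the two ports of $u$, and $\tau(u)=\tau$.

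Now let $\sigma=e_v-P$, where $P$ is a port of $u$. The sum of the $f$-coordinates is $0$ for a gate, $\pm1$ for a port, and $\pm2$ for a mirror and for $2\sigma$. So either $y$ and $z$ are both ports, or one is a gate and the other is a mirror. Two ports cannot differ by $2e_v-2e_u$ in their $e$-coordinates. Thus
$$\{y,z\}=\{e_w,\ 2P'-e_{v'}\}$$
for a gate $w$ and a link from $P'$ to $v'$. Reduction modulo $2$ gives $w=v'$, so $e_v-P=\pm(e_{v'}-P')$. The minus sign would give a link from a port of $v$ back to $u$, contradicting acyclicity. Hence $v'=v$ and $P'=P$, and the midpoint is $P$. This proves the claim.

**Embedding in the integers.** Map the basis vectors to the integers of Proposition 2, extend the map linearly, and replace each step by the absolute value of its image. All numbers are polynomially bounded.

Points have $1$-norm at most $5$, and steps have $1$-norm at most $3$, so $\|y-z-2\sigma\|_1\le16$. By Proposition 2, distinct points have distinct images, steps have nonzero images, and the claim remains valid for the images.

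By induction from the leaves, every label in a solution of this Midpoint instance is the image of a point, and every move is intended. Removing the mirrors turns the solution into a strategy. This strategy wins because no step is repeated on a path.

Conversely, adding the mirrors to a winning strategy gives a solution. No token step is repeated because the strategy wins, and no link step is repeated because the network is acyclic. ∎

### A.2 Proof of Proposition 12

We reduce from the NP-complete problem of deciding whether a digraph on $\{1,\dots,q\}$ has a Hamiltonian path starting at vertex $1$ [2].

**Primes.** Let $w_1>\dots>w_q$ be the first $q$ primes congruent to $1$ modulo $4$. The number of such primes up to $X$ is asymptotic to $X/(2\ln X)$. Hence $w_1$ is polynomially bounded, and for some polynomially bounded $X>w_1$ the interval $[X,2X]$ contains at least $2qw_1$ such primes.

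Form $w_1$ successive blocks of $2q$ of these primes. In some block, the ratio of the largest to the smallest is at most $2^{1/w_1}\le1+1/w_1$. Write this block as
$$p'_1<\dots<p'_q<p_1<\dots<p_q.$$
Then $p_uw_{j+1}<p'_vw_j$ for all $u$, $v$ and $j<q$.

**Fractions.** Let $R=p_1w_1$. The *main* fractions are:

- $p'_v/p_v$ for each vertex $v$;
- $p_uw_{j+1}/(p'_vw_j)$ for each arc from $v$ to $u$ and each $j<q$;
- $1/(p'_vw_q)$ for each vertex $v$.

For each integer $y\in[2,R]$ with $y\not\equiv1\pmod4$, there is also one *spare* fraction:
$$\frac1y\ \text{ if } y\equiv0,3\ (\mathrm{mod}\ 4),\qquad \frac12\ \text{ if } y=2\text{ or }y\equiv6\ (\mathrm{mod}\ 8),\qquad \frac{y/2-2}{y}\ \text{ otherwise.}$$
All fractions lie in $(0,1)$ and have denominators at most $R$.

The spare fraction of $y$ splits $y$ into two positive integers, each of which is either equal to $1$ or not congruent to $1$ modulo $4$. Labels decrease along a path. So every such $y$ can be split down to ones by spare fractions, without repeating an index. Also, the reduced denominator of a spare fraction is even or congruent to $3$ modulo $4$.

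**Correctness.** Given a Hamiltonian path $v_1=1,v_2,\dots,v_q$, the main fractions produce the sequence of labels
$$p_{v_1}w_1\to p'_{v_1}w_1\to p_{v_2}w_2\to p'_{v_2}w_2\to\dots\to p'_{v_q}w_q\to1 \tag{4}$$
without repeating an index. All these labels are congruent to $1$ modulo $4$. The other child at each step is therefore a positive multiple of $4$, and spare fractions complete the solution.

Conversely, all labels in a solution are integers, so the reduced denominator of a fraction divides the label at which it is used. Every divisor of $p_vw_j$ or $p'_vw_j$ is congruent to $1$ modulo $4$, so no spare fraction can be used at these labels. At $p_vw_j$, only the fraction of vertex $v$ can be used. At $p'_vw_j$ with $j<q$, only the fractions of index $j$ for the arcs leaving $v$ can be used.

The solution therefore contains a path of the form (4), where $v_1=1,v_2,\dots,v_q$ is a walk in the digraph. No vertex fraction is repeated, so this walk is a Hamiltonian path. ∎
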